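# Almost Every Rough Activation Function Wins the Lottery at Exactly One Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong lottery ticket theorems approximate a target network up to error $\epsilon$ by pruning a random source network that is wider by a factor of order $\log(1/\epsilon)$. For general activation functions and targets of depth $L$, Burkholz (2022) uses a source of depth $L+1$ whose first layer can imitate the identity. We show that, in general, neither of these two features can be changed. Take almost any path of a fractional Brownian motion as activation function, and any nonconstant target. With a linear or ReLU first layer, logarithmic width suffices at depth $L+1$. At every other depth, smaller or larger, $\epsilon^{-c}$ parameters are necessary. Without the special first layer, they are necessary at all depths. The exponent $c$ does not depend on depth, and the initialization scales may be tuned over a doubly exponential range. We also give a smooth counterexample to the width bound stated for the $L+1$ construction: the bound promises width $O(\log L)$, while the required width is $\Theta(L\log L)$.

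## 1 Introduction

The strong form (Ramanujan et al., 2020) of the Lottery Ticket Hypothesis (Frankle and Carbin, 2019) asserts that a large random network contains subnetworks that perform well without training. For ReLUs, a source of twice the target's depth and logarithmically larger width contains such a lottery ticket (LT) with high probability (Pensia et al., 2020).

Burkholz (2022) reduced the source depth to $L+1$ and admitted many more activation functions. Her construction asks for regularity near the origin only in the first layer, which has to make linear copies of the inputs. Deeper sources are handled by padding the target with approximate identity layers. This leaves three questions. Is the condition on the first layer needed? Which depths other than $L+1$ work for a general continuous activation function? And does the saving in depth cost any width?

Counting masks cannot answer the first two questions. For a Hölder continuous activation function, the targets of a fixed architecture have metric entropy $O(\log(1/\epsilon))$, so counting only gives logarithmic lower bounds. We instead treat the activation function as a random oracle that the network evaluates at finitely many points. If the oracle is rough, each layer adds noise that later layers cannot remove. This leads to polynomial lower bounds that hold uniformly over all depths.

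**Contributions.**
1) For almost every rough activation function, and in particular for Wiener-almost every continuous function, a source that uses this function in all layers needs $\epsilon^{-c}$ parameters. This holds at every depth and for every nonconstant target, even a single neuron.
2) With a linear or (leaky) ReLU first layer, logarithmic width suffices at depth $L+1$, while the polynomial lower bound persists at every other depth. Adding a single layer thus increases the required size exponentially.
3) The width bound in the main theorem of Burkholz (2022) does not hold with a universal constant. We prove a valid bound and construct an example on which it is tight.

**Related Literature.** The first existence proof (Malach et al., 2020) required polynomial overparametrization. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on $1/\epsilon$ logarithmic, the latter through the subset sum theorem of Lueker (1998). The closest work to ours is Burkholz (2022). Our upper bounds use her construction with a different error analysis.

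The lower bounds for weight pruning that we know compare the number of masks with a packing of the targets and give $\Omega(\log(1/\epsilon))$ parameters (Pensia et al., 2020; Ferbach et al., 2023). Natale et al. (2024) adapt this argument to LTs of prescribed sparsity. Ferré et al. (2026) prove an $\Omega(1/\epsilon)$ bound for the more restrictive pruning of whole neurons in one hidden ReLU layer. We know of no earlier polynomial lower bound for unrestricted weight pruning at unbounded depth.

Depth separations show that shallow networks cannot imitate certain deep ones (Telgarsky, 2016), even at adjacent depths (Safran, 2026). Our separation concerns less common activation functions, but it applies to every nonconstant target and in both directions. It can be read as a quantitative relative of Fefferman's (1994) theorem that a generic tanh network is determined, up to symmetries, by the function it computes.

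We borrow two further ideas. Lemma 2.4 is a form of local nondeterminism of Gaussian processes (Berman, 1973; Pitt, 1978). A mask that depends on the activation function acts as advice about a random oracle (Unruh, 2007), and we remove it by testing many inputs in sequence, as in the multi-instance method of Chung et al. (2020).

## 2 Excluding Lottery Tickets

We aim to show that a small network can only approximate a target if it has the same number of rough layers and nearly reproduces a weight of the target's first layer. Pruning achieves the latter cheaply when a layer in front acts linearly.

**Background and Notation.** A network of depth $L$ maps $x^{(0)}\in[0,1]^d$ to a scalar $x^{(L)}$ by
$$h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad x^{(l)}=\phi(h^{(l)}).$$
We write $h_v$ for the pre-activation of a neuron $v$. The parameter count includes all weights and biases, also those equal to zero.

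A network is *pure* if it uses $\phi$ in all layers. It is *mixed* if it has depth at least two and its first layer uses $\phi_0(t)=\max\{t,\beta t\}$ instead. Here $\beta\in[0,1]$ is fixed, which covers ReLUs, leaky ReLUs, and the identity. A target $f_t$ is a pure network with $N_t$ parameters in $[-1,1]$. An *$\epsilon$-LT* is a network $f$ with $\|f-f_t\|_\infty\le\epsilon$ that results from setting parameters of the source to zero.

The $H$-Hölder constant of a function $g$ on its domain is $[g]_H=\sup_{s\ne t}|g(s)-g(t)|/|s-t|^H$. Constants $C$ may change from line to line.

**Assumption 2.1 (Rough activation function).** Fix $H\in(0,1)$, $\lambda>0$, and $\psi:\mathbb R\to\mathbb R$ with $[\psi]_H<\infty$. We take
$$\phi=\psi+\lambda B,$$
where $B$ is a fractional Brownian motion on $\mathbb R$. That is, $B$ is the continuous centered Gaussian process with $B(0)=0$ and $\mathbb E(B(s)-B(t))^2=|s-t|^{2H}$.

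The choice $\psi=0$, $\lambda=1$, $H=1/2$ gives Wiener measure. Every bounded Lipschitz $\psi$ is allowed, so $\phi$ can also be a perturbation of tanh or the sigmoid with arbitrarily small amplitude $\lambda$. Almost surely, $\phi$ is locally $\alpha$-Hölder for every $\alpha<H$.

For upper bounds we use the *convenient initialization* of Burkholz (2022). All weights and the first-layer biases are independent and $U[-1,1]$, and the other biases are zero. In a mixed source, the second-layer weights are divided by $1+\beta$. Our lower bound covers many more schemes.

**Assumption 2.2 ($S$-admissible source).** The source has at most $S$ parameters. Each equals $0$ or $\pm\xi_j$ for one of $S$ independent variables $\xi_1,\dots,\xi_S$. Each $\xi_j$ is distributed as $U[-\sigma_j,\sigma_j]$ or $N(0,\sigma_j^2)$, where $|\log_2\sigma_j|\le 2^S$.

The architecture, the sharing of variables, and all scales may be chosen with knowledge of $\phi$, $f_t$, and $\epsilon$. This includes He, Glorot, and looks-linear initializations, as well as $\epsilon$-dependent rescalings of the layers.

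### 2.1 One Additional Layer

The $L+1$ construction creates $k$ copies of each target neuron. Different copies solve different subset sum problems, so they agree only approximately. The following bound accounts for this.

**Lemma 2.3 ($L+1$ construction with inexact copies).** Let $\phi$ be continuous with $D:=\max\{1,1/\max_{[-1,1]}|\phi|\}<\infty$. Let $f_t$ have depth $L$, with input dimension and widths at most $n-1$. Let $P\supset[-1,1]$ be a compact interval that contains all its pre-activations, and put
$$M=\max\{1,\max_P|\phi|\},\qquad \omega(r)=\sup_{h\in P,\,|u|\le r}|\phi(h+u)-\phi(h)|.$$
For $\eta\in(0,1/2]$ and $\delta\in(0,1)$, define $k=\lceil C_D\log(nL/(\eta\delta))\rceil$ and
$$e_1=n\eta,\qquad e_{l+1}=n\big(k\,\omega(e_l)+M\eta\big).$$
A conveniently initialized mixed source of depth $L+1$ with hidden widths at least $16nk$ contains an $\omega(e_L)$-LT with probability at least $1-\delta$. If $L\ge2$, the same holds for a pure source of depth $L$ if, in addition, its first layer has width at least $5nk(2/\eta)^n$.

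Full proofs of all statements are in the appendix.

### 2.2 Any Other Number of Layers

For a finite set $O\subset\mathbb R$, let $\operatorname{sd}(Y\mid O)$ be the conditional standard deviation of $Y$ given the values of $\phi$ on $O$. The next lemma bounds it from below, however the points cluster and the coefficients cancel.

**Lemma 2.4 (Fresh noise).** Let $\phi$ fulfill Assumption 2.1, let $O$ be finite with $0\in O$, and let $Y=\sum_{u=1}^n c_u\phi(z_u)$. Every function $g$ on $O\cup\{z_1,\dots,z_n\}$ that vanishes on $O$ satisfies
$$\Big|\sum_u c_u\,g(z_u)\Big|\le C_{H,\lambda}\;n\,[g]_H\operatorname{sd}(Y\mid O).$$

Let $f$ be pure or mixed, and let $\tilde f$ be pure with the same input dimension. We call them *$S$-unmatched* if one of the following holds:

- They have different numbers of layers with activation function $\phi$.
- Both are pure, and $|\tilde w-w|\ge|\tilde w|/S^2$ for all first-layer weights $w$ of $f$ and $\tilde w$ of $\tilde f$.

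**Theorem 2.5 (Separation of two fixed networks).** Let $\phi$ fulfill Assumption 2.1, let $S\ge S_0(H,\lambda,\psi)$, and set $K=S^{7/(1-H)}$. Let $f$ and $\tilde f$ be $S$-unmatched, each with at most $S$ deterministic real parameters of arbitrary magnitude. Let $z,z'\in[0,1]^d$ differ in one coordinate. With probability at least $1-2S\cdot2^{-8S^2}$ over $\phi$,
$$|\tilde f(z)-\tilde f(z')|\le 4SK\,\|f-\tilde f\|_\infty.\tag{1}$$

*Proof Outline.* Consider networks of different depths. We evaluate both at a reference input $y$ and then, layer by layer, at a random input $x$. We maintain the following invariant: the map that sends each current pre-activation $h_v(x)$ to $h_v(y)$, and fixes all points at which $\phi$ is already known, is $(K+1)$-Lipschitz.

Applying $\phi$ turns this constant into a Hölder constant of order $K^H$. By Lemma 2.4, each pre-activation of the next layer then carries enough fresh noise to stay away from the known points. This restores the invariant with constant $\operatorname{poly}(S)K^H$. Since $H<1$, we can choose $K$ so that this is at most $K$, and nothing accumulates with depth.

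The output of the shallower network is one of the known points that the deeper output must avoid, which gives (1). Repeating the experiment $8S^2$ times gives the stated probability. ∎

### 2.3 Lottery Ticket Existence at a Single Depth

The failure probability in Theorem 2.5 is small enough to cover all masks, initialization schemes, and targets at once. Our main result follows.

**Theorem 2.6 ($L+1$ is the only depth).** Under Assumption 2.1, almost every $\phi$ has the following property. For every nonconstant target $f_t$, of any depth $L$, and every $\delta\in(0,1)$, there are $C,\epsilon_0>0$ such that for all $\epsilon<\epsilon_0$:

**(a)** A conveniently initialized mixed source of depth $L+1$ with hidden widths at least $C\log(1/\epsilon)$ contains an $\epsilon$-LT with probability at least $1-\delta$. If $L\geq2$, so does a pure source of depth $L$ with hidden widths at least $\epsilon^{-C}$.

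**(b)** Let $S=\lfloor\epsilon^{-(1-H)/8}\rfloor$. Consider any $S$-admissible source that is either pure, of any depth, or mixed, of any depth other than $L+1$. It contains an $\epsilon$-LT with probability at most $3N_t/S$.

*Proof Outline.* Part (a) is Lemma 2.3 with $\eta$ a power of $\epsilon$. For (b), we round the scales to powers of two and the target to $S$ bits, which leaves $2^{O(S^2)}$ cases. By the Borel–Cantelli lemma, almost every $\phi$ satisfies (1) in all of them, with high probability over the source. The right side of (1) tends to zero for an $\epsilon$-LT, while the left side does not. ∎

For $L\ge2$, the smallest pure source therefore has size $\epsilon^{-\Theta(1)}$. One linear layer in front reduces this to $O(\log^2(1/\epsilon))$, and one more rough layer destroys the gain.

Training does not help at a wrong depth either. The union bound can also include all networks with at most $S$ parameters in a fixed $S$-bit number format. For small $\epsilon$, none of them is within $\epsilon$ of $f_t$ unless it has exactly $L$ rough layers.

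Some restriction on the scales is necessary. Let $\phi$ be standard Brownian motion. For $\eta>0$, the event $\sup_{t\in[0,1]}|\sigma^{-1/2}\phi(\sigma t)-t|\le\eta$ has a positive probability that does not depend on $\sigma$. By the reverse Fatou lemma and Blumenthal's zero-one law, it occurs almost surely for infinitely many $\sigma=2^{-j}$. Scales $\sigma$ and $\sigma^{-1/2}$ in the first two layers then imitate a linear first layer, so a pure source of logarithmic width succeeds. Theorem 2.6 shows that such a $\sigma$ must be doubly exponentially small in a power of $1/\epsilon$.

## 3 The Width of the $L+1$ Construction

We now turn to Lipschitz activation functions. Consider a target of width one with weights $w_l$, neuron values bounded by $M$, and an activation function with Lipschitz constant $T_\phi$. Theorem 2.9 of Burkholz (2022) states that a conveniently initialized mixed source of depth $L+1$ contains an $\epsilon$-LT with probability $1-\delta$ once its width is $C\log(1/\min\{\min_l\epsilon_l,\delta/\rho\})$. Here $C$ is universal, $\rho$ is polynomial in $L$ and $\log(1/\min\{\min_l\epsilon_l,\delta\})$, and
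$$\epsilon_l=\frac{\epsilon}{L}\Big[T_\phi^{L-l+1}(1+M)\Big(1+\frac\epsilon L\Big)\prod_{j=l+1}^{L-1}\Big(|w_j|+\frac\epsilon L\Big)\Big]^{-1}.\tag{2}$$

The derivation propagates errors through the weights of the target. Differences between copies of a neuron, however, are multiplied by the individual weights of the source. For $T_\phi\ge1$, Lemma 2.3 gives the valid error bound
$$\omega(e_L)\le(2nkT_\phi)^LM\eta,\tag{3}$$
with $n$ and $M$ as in that lemma. It requires a number of copies that grows at least linearly in $L$. The next theorem shows that no other choice of masks avoids this in general.

**Theorem 3.1 (Width $\Theta(L\log L)$).** Let $L$ be large and $T=L^{27}$. There is a $C^\infty$ activation function with $\phi(0)=0$ and $|\phi'/T-1|\le1/(10L)$ for which the following holds. Let $f_t:[0,1]\to\mathbb R$ be the bias-free target of width one and depth $L$ with all weights equal to $1/T$. Consider conveniently initialized sources of depth $L+1$ with a linear first layer.

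**(a)** If all hidden widths are at most $(L\log_2L)/10$, the source contains a $\tfrac14$-LT with probability at most $3/L$.

**(b)** If all hidden widths are at least $CL\log L$, it contains a $\tfrac1T$-LT with probability at least $1-1/L$.

*Proof Outline.* We perturb the function $Tt$ by smooth noise on $L^2$ scales. At width $m$, any two nonconstant neurons of the second layer are typically at least $2^{-O(m)}$ apart. For every mask, the noise enlarges this separation by a factor $L$ per layer. In the end, every subnetwork is either constant or leaves $[-2,2]$. ∎

The target is well conditioned. Each layer fixes $0$ and has derivative within $1/(10L)$ of one, so
$$0.9\,x\le f_t(x)\le1.11\,x.\tag{4}$$
For $\epsilon=1/T$, formula (2) gives $\epsilon_l\ge 1/(CLT^3)$. The cited theorem would thus promise width $O(\log L)$ at $\delta=1/2$, which contradicts (a).

Width $O(\log L)$ does suffice at depth $2L$ with linear odd layers. There, each target neuron is built only once, the LT collapses to a network of width one with perturbed weights, and (2) applies. On this example, saving depth costs an exponential increase in width.

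## 4 Discussion

For rough activation functions, the architecture of the $L+1$ construction is forced. Its special first layer cannot be dropped, and its depth can be neither reduced nor increased at subpolynomial size. In particular, padding a target with identity layers requires regularity of the activation function beyond the first layer.

Our results have limits. The exponent $(1-H)/8$ is not optimized and does not match the upper bound. The proofs use that edges only connect consecutive layers, so they do not cover residual networks. The activation function of Theorem 3.1 depends on $L$, and the example uses the prescribed scale of the convenient initialization. It does not decide whether the bound stated by Burkholz (2022) holds for ReLUs or tanh with a constant that depends on the activation function. For a fixed target, Lemma 2.3 confirms the logarithmic dependence on $1/\epsilon$.

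## A Subset Sums and Adaptive Queries

We use the following special case of Corollary A.2 in Burkholz (2022), which goes back to Lueker (1998).

**Fact A.1 (Subset sum approximation).** For every $D\ge1$ there is a constant $C_D'$ with the following property. Let $X_i\sim U[-a_i,a_i]$, $i\le k$, be independent with $a_i\in[1/4,1]$. If $|z|\le D$, $\eta\in(0,1/2]$, and $k\ge C_D'\log(1/\eta)$, then with probability at least $1-\eta$ some subset sum of the $X_i$ is within $\eta$ of $z$.

Let $G$ be a continuous centered Gaussian process on $\mathbb R$. For a deterministic, finitely supported signed measure $\mu$, let $\|\mu\|_G$ be the standard deviation of $\int G\,d\mu$. We write $\delta_t$ for the unit mass at $t$.

**Lemma A.2 (Adaptive queries).** Suppose that each of $t_1,\dots,t_Q$ is a measurable function of the earlier answers $G(t_j)$ and of randomness independent of $G$.

(a) Condition on the first $i$ queries, their answers, and the independent randomness. If these determine $c_u$ and $z_u$, then $\sum_uc_uG(z_u)$ is conditionally Gaussian with standard deviation
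$$\min_{a\in\mathbb R^i}\Big\|\sum_uc_u\delta_{z_u}-\sum_{j\le i}a_j\delta_{t_j}\Big\|_G.$$

(b) With probability at least $1-2^{-Q}$, we have $|G(t_i)-G(t_j)|\le2\sqrt Q\,\|\delta_{t_i}-\delta_{t_j}\|_G$ for all $i,j$.

*Proof.* Given the past, the next query point is a constant. By induction, the conditional law of $G$ is therefore the one obtained by Gaussian regression at deterministic points. This is (a).

Let $\zeta_i$ be $G(t_i)$ minus its conditional mean, divided by its conditional standard deviation. If the latter is zero, let $\zeta_i$ be a new independent standard normal variable. The $\zeta_i$ are independent and standard normal. Gram–Schmidt orthogonalization at the realized points writes $G(t_i)-G(t_j)=\langle c,\zeta\rangle$ with $\|c\|_2=\|\delta_{t_i}-\delta_{t_j}\|_G$. Part (b) follows from the Cauchy–Schwarz inequality and the Chernoff bound $\mathbb P(\|\zeta\|_2^2>4Q)\le(4e^{-3})^{Q/2}\le2^{-Q}$. ∎

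## B Proofs

### B.1 Proof of Lemma 2.3

Let $c$ maximize $|\phi|$ on $[-1,1]$. Add the constant coordinate $1$ to the input, and add a neuron with constant pre-activation $c$ to every hidden layer of the target. Biases then become weights. We obtain a bias-free network with widths at most $n$ and weights in $[-D,D]$.

Reserve $16k$ first-layer source neurons for each input coordinate, and prune all their parameters except the weight of that coordinate. For the constant coordinate, keep the bias instead. By a Chernoff bound, at least $k$ of these parameters lie in $[1/2,1]$, except with probability $e^{-k}$. Keep $k$ such neurons. They act linearly because the inputs are nonnegative.

In source layer $l+1$, assign $k$ neurons to each neuron of target layer $l$. A single one is used for the output. For each such copy and each incoming target weight, keep a subset of the $k$ corresponding edges whose coefficients sum to that weight up to error $\eta$. For $l=1$, the coefficients are products of a first-layer parameter and a second-layer weight.

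Given the first layer, Fact A.1 applies to each of these at most $Ln^2k$ problems, with error and failure probability $e^{-k/C'_D}$. For large enough $C_D$, this error is at most $\eta$ and
$$Ln^2k\,e^{-k/C_D'}+ne^{-k}\le\delta.$$

All copies of first-layer target neurons have pre-activation error at most $e_1$. Suppose that all copies for layer $l$ have error at most $e_l$. Let $j$ be a target neuron of that layer, $w$ one of its outgoing weights, and $I$ the subset of its copies selected for $w$. Then
$$\Big|\sum_{u\in I}w_u\phi(h_u)-w\,\phi(h_j)\Big|\le\sum_{u\in I}|w_u|\,\omega(e_l)+M\eta\le k\,\omega(e_l)+M\eta.$$
Summing over $j$ gives $e_{l+1}$. The output error is at most $\omega(e_L)$.

In a pure source of depth $L$, we find the first copies directly. A first-layer neuron has all its parameters within $\eta$ of those of a given target neuron with probability at least $(\eta/2)^n$. A block of $\lceil4k(2/\eta)^n\rceil$ neurons thus contains $k$ copies with error at most $e_1$, except with probability $e^{-k}$. The remaining layers are treated as before. ∎

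### B.2 Proof of Lemma 2.4

We have $\operatorname{sd}(Y\mid O)=\lambda\|\mu\|_B$, where $\mu$ equals $\sum_uc_u\delta_{z_u}$ minus a measure on $O$. Since $B(0)=0$ and $0\in O$, we may add a multiple of $\delta_0$ so that $\mu$ has total mass zero. The identity $|t|^{2H}=2c_H\int(1-\cos\nu t)|\nu|^{-1-2H}d\nu$, valid for a constant $c_H>0$, then gives
$$\|\mu\|_B^2=-\tfrac12\iint|s-t|^{2H}d\mu(s)\,d\mu(t)=c_H\int|\hat\mu(\nu)|^2|\nu|^{-1-2H}d\nu.$$

List the points of $O\cup\{z_1,\dots,z_n\}$ as $t_0<\dots<t_p$ and set $r_i=t_i-t_{i-1}$. The function $F(t)=\mu((t,\infty))$ has compact support, satisfies $|\hat F(\nu)|=|\hat\mu(\nu)|/|\nu|$, and takes a constant value $F_i$ on $(t_{i-1},t_i)$. Write $F_i$ as the average of $F$ over this interval. Plancherel's theorem and the Cauchy–Schwarz inequality yield
$$F_i^2\le C\int\frac{|\hat\mu(\nu)|^2}{|\nu|^{1+2H}}\,d\nu\int\min\Big\{1,\frac4{r_i^2\nu^2}\Big\}|\nu|^{2H-1}d\nu\le C_H\|\mu\|_B^2\,r_i^{-2H}.$$
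The second integral converges because $0<H<1$.

As $g$ vanishes on $O$, summation by parts gives
$$\sum_uc_ug(z_u)=\int g\,d\mu=\sum_{i=1}^p\big(g(t_i)-g(t_{i-1})\big)F_i.$$
At most $2n$ of the increments are nonzero, and the $i$-th is bounded by $[g]_Hr_i^H$. The claim follows. ∎

### B.3 Proof of Theorem 2.5

Constants in this proof depend only on $H$, $\lambda$, and $\psi$.

**Step 1: A single univariate network.** If $f$ is mixed, cut the segment from $z$ to $z'$ wherever a first-layer pre-activation changes sign. Since $f$ has at most $S/2$ neurons, there are at most $S$ pieces. On each piece the first layer is affine and can be merged into the second. If $f$ is pure, the whole segment is one piece.

Fix a piece and parametrize it affinely by $x\in[0,1]$. Attach to the output of each network a read-out neuron with weight one and bias zero. Its pre-activation is the function computed by that network. Place the two networks side by side with their first $\phi$-layers aligned. The result is a layered network with deterministic parameters and $n\le S+2$ neurons. In its first layer, $h_v(x)=a_vx+b_v$.

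If the read-outs lie in different layers, *mark* all neurons, and call the higher read-out $p$ and the lower one $q$. Otherwise, mark the neurons of $\tilde f$ and its read-out $p$, and call the other read-out $q$. In both cases, no nonzero weight connects a marked and an unmarked neuron. Moreover,
$$|a_u|\le S^2|a_u-a_v|\quad\text{for $u$ marked and $v$ unmarked in the first layer.}\tag{5}$$
In the second case this holds because the slopes are the weights of one input coordinate times a common factor.

We will show that, with probability at least $1-2\cdot2^{-8S^2}$, some $x\in[0,1]$ satisfies
$$|h_p(x)-h_p(y)|\le K|h_p(x)-h_q(x)|\quad\text{for both }y\in\{0,1\}.\tag{6}$$
Then $|h_p(1)-h_p(0)|\le2K\|f-\tilde f\|_\infty$, and the same holds for $h_q$ with factor $2K+2\le4K$. One of these two functions is $\tilde f$. Summing over the pieces and taking a union bound proves the theorem.

**Step 2: The experiment.** Query $\phi$ at $0$, and evaluate the network at the inputs $0$ and $1$. Then play $R=8S^2$ rounds. In each round, draw a new uniform $x\in[0,1]$ and query $\phi$ at all $h_v(x)$, layer by layer. The total number of queries is $Q=1+(R+2)n\le CS^3$.

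Call the answers obtained so far *tame* if $\phi$ has $H$-Hölder constant at most
$$\Lambda=[\psi]_H+2\lambda\sqrt Q\le CS^{3/2}$$
on the queried points. By Lemma A.2(b), they stay tame until the end with probability at least $1-2^{-Q}$.

Consider a round with input $x$, and fix $y\in\{0,1\}$. Put $\Delta_v=h_v(x)-h_v(y)$ if $v$ is marked and $\Delta_v=0$ otherwise. Let $O_l$ contain all points queried before layer $l$ of this round, including those of earlier rounds. Let $\mathcal P_l$ be the property that, for all neurons $u,v$ of layer $l$ and all $t\in O_l$,
$$|\Delta_v|\le K|h_v(x)-t|,\qquad|\Delta_u-\Delta_v|\le K|h_u(x)-h_v(x)|.\tag{7}$$
The round *succeeds* if $\mathcal P_l$ holds for all $l$ and both $y$. This involves at most $2nQ$ inequalities.

Success implies (6). If $q$ lies below $p$, use the first inequality with $v=p$ and $t=h_q(x)$. Otherwise use the second one with $\Delta_q=0$.

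**Step 3: The first layer.** Each inequality of $\mathcal P_1$ has the form $|\Delta|\le K|ax+b|$, where $a$ and $b$ are known before $x$ is drawn. By (5) and $|x-y|\le1$, we always have $|\Delta|\le S^2|a|$. A violation therefore requires $|ax+b|<S^2|a|/K$, which has probability at most $2S^2/K$.

**Step 4: From one layer to the next.** Condition on everything revealed before the queries of layer $l$. This determines the pre-activations $h_u(x)$ of layer $l$, the set $O_{l+1}$, and whether $\mathcal P_l$ holds. Assume that it does.

Define $\tau:O_{l+1}\to O_{l+1}$ by
$$\tau(t)=t\ \text{ for }t\in O_l,\qquad\tau(h_u(x))=h_u(x)-\Delta_u\ \text{ for $u$ in layer $l$}.$$
Its values lie in $O_{l+1}$ because all $h_u(y)$ were queried at the start. By (7), $\tau$ is well defined even if points coincide, and it is $(K+1)$-Lipschitz. The function $g=\phi-\phi\circ\tau$ vanishes on $O_l$. If the answers on $O_{l+1}$ are tame, then
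$$[g]_H\le\Lambda\big(1+(K+1)^H\big)\le3\Lambda K^H.$$

Every neuron $v$ of layer $l+1$ satisfies $\Delta_v=\sum_uw_{vu}\,g(h_u(x))$. For marked $v$, this holds because all its inputs are marked. For unmarked $v$, both sides vanish. Each inequality of $\mathcal P_{l+1}$ thus reads $|\Delta|\le K|Y-b|$, where
$$\Delta=\sum_uc_u\,g(h_u(x)),\qquad Y=\sum_uc_u\,\phi(h_u(x)),$$
and the coefficients $c_u$ and the number $b$ are already known.

By Lemma A.2(a), $Y$ is conditionally Gaussian with the known standard deviation $s=\operatorname{sd}(Y\mid O_l)$. Lemma 2.4 holds for all functions $g$ simultaneously, so it applies although our $g$ depends on the new answers. If these are tame, it gives
$$|\Delta|\le As,\qquad A:=CS^{5/2}K^H.$$
A violation with tame answers therefore implies $|Y-b|<As/K$. This is impossible if $s=0$, and it has conditional probability at most $A/K$ otherwise.

**Step 5: Repetition.** A failed round has a first layer with a violated inequality. We may assume $A\ge2S^2$. By Steps 3 and 4, given the earlier rounds, the probability that a round fails while the answers stay tame is at most
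$$2nQ\,\frac AK\le CS^{13/2}K^{H-1}=CS^{-1/2}\le\frac12$$
for $S\ge S_0$. Hence all rounds fail with probability at most $2^{-R}+2^{-Q}\le2\cdot2^{-8S^2}$. ∎

### B.4 Proof of Theorem 2.6

Let $\alpha=H/2$. Almost surely, $\phi$ is locally $\alpha$-Hölder and not identically zero on $[-1,1]$. We only consider such $\phi$.

**Part (a).** We have $\omega(r)\le Cr^\alpha$ for $r\le1$. Apply Lemma 2.3 with $\eta=\epsilon^{2\alpha^{-L}}$, so that $k=O(\log(1/\epsilon))$. For small $\epsilon$, induction gives $e_l\le(Ck)^l\eta^{\alpha^{l-1}}\le1$ for $l\le L$. Consequently, $\omega(e_L)\le C(Ck)^L\epsilon^2\le\epsilon$.

**Part (b), choice of the null set.** For each $S$, consider all triples, with a common input dimension $d\le S$, that consist of:

1. an $S$-admissible source distribution, pure or mixed, whose scales are powers of two;
2. a pure network $\tilde f$ with at most $S$ parameters, all in $2^{-S}\mathbb Z\cap[-1,1]$;
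3. two points $z,z'\in 2^{-S}\mathbb Z^d\cap[0,1]^d$ that differ in one coordinate.

There are at most $2^S$ architectures, since the input dimension and the widths sum to at most $S$. The first item thus has at most
$$2\cdot2^S\,(2S+1)^S\,\big(2(2^{S+1}+1)\big)^S$$
choices. For large $S$, this number and the numbers of choices for the other two items are each at most $2^{2S^2}$.

Call a sample $f$ from the source distribution *bad* for the triple if $f$ and $\tilde f$ are $S$-unmatched and (1) fails. Let $Z_S(\phi)$ be the sum, over all triples, of the probability that $f$ is bad. Theorem 2.5 and Fubini's theorem give $\mathbb E Z_S\le2S\cdot2^{-2S^2}$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\phi$ satisfies
$$Z_S(\phi)\le2^{-S^2}\quad\text{for all large }S.\tag{8}$$
Fix such a $\phi$. This choice does not depend on the target or the source.

**Part (b), rounding.** Let $f_t$ be nonconstant. By continuity, it takes different values at two dyadic points. Changing one coordinate at a time, we find dyadic $z,z'$ that differ in one coordinate and satisfy $\kappa:=|f_t(z)-f_t(z')|>0$.

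Round the parameters of $f_t$ to $2^{-S}\mathbb Z$ to obtain $\tilde f$. Local Hölder continuity gives $\|f_t-\tilde f\|_\infty\le C2^{-\alpha^LS}$, which is at most $\epsilon$ for small $\epsilon$.

Now take any $S$-admissible source and round each $\sigma_j$ up to a power of two. The original joint density of $\xi_1,\dots,\xi_S$ is at most $2^S$ times the new one. Each of the at most $2^S$ masks turns the rounded source into a distribution of the kind listed in item 1. By (8), the probability that any subnetwork is bad for $\tilde f,z,z'$ is at most $2^{2S-S^2}$.

**Part (b), conclusion.** Among the sources in (b), only the pure ones of depth $L$ have as many $\phi$-layers as $\tilde f$. For all others, every subnetwork is $S$-unmatched with $\tilde f$.

Consider a pure source of depth $L$. A symmetric unimodal density is at most $1/(2|t|)$ at $t$. For each first-layer weight $w$ of the source and each $\tilde w\neq0$, it follows that
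$$\mathbb P\big(|\tilde w-w|<|\tilde w|/S^2\big)\le2/S^2.$$
The required inequality holds automatically if $\tilde w=0$ or $w=0$, and in particular for pruned weights. All subnetworks are therefore $S$-unmatched with $\tilde f$, except with probability $2N_t/S$.

In total, (1) holds for every subnetwork, except with probability $2N_t/S+2^{2S-S^2}\le3N_t/S$. If one of these subnetworks were an $\epsilon$-LT, we would obtain
$$\kappa-2\epsilon\le8SK\epsilon=8S^{(8-H)/(1-H)}\epsilon\le8\epsilon^{H/8}.$$
This is false for small $\epsilon$. ∎

### B.5 Proof of Theorem 3.1

**The activation function.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $(-1,1)$. Let $\chi_{j,i}$ be the $1$-periodization of $t\mapsto\chi(2^jt-i)$. With independent standard normal variables $g_{j,i}$, define
$$G(t)=L^{-5}\sum_{j=1}^{L^2}2^{-j}\sum_{i=0}^{2^j-1}g_{j,i}\,\chi_{j,i}(t),\qquad\phi(t)=T\big(t+G(t)-G(0)\big).$$
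With probability tending to one, all $|g_{j,i}|\le2L$. At most two bumps per scale overlap, so in this case $\|G'\|_\infty\le4\|\chi'\|_\infty L^{-2}\le1/(10L)$.

**Part (b).** For any such $G$, apply Lemma 2.3 with $n=2$, $D=1$, $P=[-1,1]$, $\delta=1/L$, and $\eta=L^{-31L}$. Then $k=O(L\log L)$, so $k\le L^2$, and $M,T_\phi\le2T$. By (3), the error is at most $(8L^{29})^L\cdot2T\eta\le1/T$.

**Part (a), typical weights.** A narrower source is a subnetwork of a wider one, so let all hidden widths equal $m=\lfloor(L\log_2L)/10\rfloor$. The source has at most $L^4$ parameters and $L^3/4$ neurons.

Put $\gamma=L^{-9}$ and $r_0=2^{-3m}\gamma$. For a second-layer neuron $v$ and a set $I$ of first-layer neurons, let $a_{v,I}=\sum_{u\in I}w^{(2)}_{vu}w^{(1)}_u$. Call the source *typical* if:

- (i) the weights outside the second layer, together with the number $0$, have pairwise distances at least $\gamma$;
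- (ii) $|a_{v,I}|\ge r_0$ and $|a_{v,I}-a_{v',I'}|\ge r_0$ whenever $I\ne\emptyset$ and $v\ne v'$.

Condition (i) fails with probability at most $L^8\gamma=1/L$. Given weights that satisfy (i), each quantity in (ii) has density at most $1/\gamma$, because the second-layer weights are $U[-1/2,1/2]$. There are at most $2m^24^m$ such quantities. Hence (ii) fails with probability at most $4m^22^{-m}\le1/L$.

**Part (a), a fixed subnetwork.** Fix a typical source and a mask, and let $G$ be random. Call a neuron *live* if a path of unpruned weights connects it to the input. All other neurons are constant. We claim that a subnetwork $f$ with live output satisfies
$$\mathbb P_G(\|f\|_\infty\le2)\le2^{-2L^4}.\tag{9}$$

Query $G$ at $0$ and evaluate $f$ at the input $0$, which reveals all constant neurons. Then evaluate $f$ at $2L^4$ independent uniform inputs, one per round. This takes at most $L^7$ queries. Set
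$$r_2=r_0L^{-11},\qquad r_{l+1}=\min\{Lr_l,\,L^{-11}\}.$$
Since $r_2\ge L^{-0.3L-20}$, we have $r_l\ge4\cdot2^{-L^2}$ for all $l\ge2$, and $r_{L+1}=L^{-11}$.

In a given round, call layer $l$ *separated* if the pre-activation of each live neuron in it has distance at least $r_l$, modulo one, from all earlier query points and from those of the other live neurons of the layer. A round involves at most $L^{10}$ such comparisons.

In layer $2$, each comparison concerns an affine function of the input whose slope $a$ satisfies $|a|\ge r_0$, by (ii). It fails with probability at most $2r_2(|a|+2)/|a|\le6L^{-11}$.

Suppose that layer $l$ is separated, and condition on everything before its queries. Consider a combination $Y=\sum_uc_u\phi(h_u(x))$ of its outputs with $|c_{u_0}|\ge\gamma$ for some live $u_0$. Choose $j$ with $r_l/4<2^{-j}\le r_l/2$, and choose $i$ such that $i2^{-j}$ is within $2^{-j-1}$ of $h_{u_0}(x)$ modulo one. The bump $\chi_{j,i}$ equals one at $h_{u_0}(x)$. It vanishes at all earlier query points and at all other pre-activations of the layer.

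For every measure $\mu$ in the minimum of Lemma A.2(a), the coefficient of $g_{j,i}$ in $\int G\,d\mu$ is therefore $L^{-5}2^{-j}c_{u_0}$. It follows that $Y$ is conditionally Gaussian with standard deviation at least
$$TL^{-5}\gamma\,r_l/4\ge L^{12}r_l.\tag{10}$$

A live neuron of layer $l+1$ has an unpruned edge from a live neuron. By (i), each comparison in layer $l+1$ thus concerns such a $Y$, shifted by a known number. A Gaussian variable with standard deviation $s$ has density at most $1+1/s$ modulo one. The comparison fails with probability at most
$$2r_{l+1}\big(1+L^{-12}/r_l\big)\le4L^{-11}.$$

All layers are consequently separated, except with probability $6/L$. If the last layer is separated, (10) shows that $f(x)$ has conditional standard deviation at least $L$. It then lies in $[-2,2]$ with probability at most $2/L$. Given the earlier rounds, each round thus yields $|f(x)|\le2$ with probability at most $8/L\le1/2$. This proves (9).

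**Part (a), conclusion.** Sum (9) over the at most $2^{L^4}$ masks, and apply Fubini's theorem and Markov's inequality. With probability tending to one over $G$, the following event has probability at most $1/L$ over the source: the source is typical and has a subnetwork with live output and $\|f\|_\infty\le2$.

Fix such a $G$ that also satisfies $\|G'\|_\infty\le1/(10L)$. With probability at least $1-3/L$ over the source, every subnetwork is then either constant or leaves $[-2,2]$. By (4), neither kind is within $1/4$ of $f_t$. ∎
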